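# Attaining the LP Integrality Gap in Almost Linear Time for 2-Label MRF-MAP Problems with Fixed Higher Order Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow based inference in higher order MRFs is exact when the clique potentials are submodular. Its extension to other potentials, Approximate Cuts, has no proven approximation ratio. We show that flows suffice to reach the ratio of the standard LP relaxation. Fix a finite family of nonnegative 2-label potentials which includes the unary and Potts potentials, and suppose that its LP integrality gap $\rho$ is finite. For every fixed $\varepsilon>0$ we give a randomized algorithm whose labeling has energy at most $\rho+\varepsilon$ times the LP bound. On $m$ cliques with polynomially bounded weights it solves polylogarithmically many minimum cost flow problems and runs in time $m^{1+o(1)}$. Any ratio below $\rho$ is known to be Unique Games hard. When the non-unary potentials vanish on uniform labelings, we show that $\rho$ is the largest ratio of a potential's Lovász extension to its convex envelope. We also give potentials of order $k$ with $\rho\le 2$ for which every fixed submodular replacement loses a factor $\Omega(k^{1/4})$.

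## 1. Introduction

Methods for 2-label MRF-MAP problems with nonsubmodular higher order potentials follow two main routes. One passes to a submodular or bisubmodular problem, by quadratization [11] or by generalized roof duality [12, 15]. The other works with the LP relaxation, usually through message passing [16]. Solving such relaxations exactly can be as hard as general linear programming [20].

Arora et al. [3] tried to obtain the speed of the first route within the second. Their Approximate Cuts (AC) algorithm extends Generic Cuts [2] and treats the dual LP as a flow problem. They observed that augmenting paths can stall unless flow is redistributed inside a clique. AC does not redistribute. It declares the union and intersection of tight constraints to be tight. This leaves two questions: what approximation ratio can a flow based method guarantee, and how much does it give up against slower algorithms?

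The limit for polynomial time algorithms is known. Ene, Vondrák and Wu [8] proved that beating the LP integrality gap is Unique Games hard whenever the Potts potential is available. The conference version of their paper also claimed an efficient rounding that matches the gap, but this was retracted. Dalmau, Krokhin and Manokaran [7] obtained rounding distributions from Farkas' lemma, and pointed out that it is unclear how to sample them efficiently. The 2-label families that admit some constant ratio are known [7, 14]. Matching algorithms were known for special problems, including multiway cut [13], strict monotone constraints [17] and cardinality based hypergraph cuts [1]. For maximization problems, where additive error suffices, Steurer [22] gave near linear time algorithms with the optimal ratio. Additive error is of no use here, because the minimum energy can be tiny compared with the total weight.

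We answer both questions for constant ratios. Throughout, $\Gamma$ is a fixed finite family of nonnegative 2-label potentials which contains the unary and Potts potentials.

* If $\Gamma$ has finite integrality gap $\rho$, then the ratio $\rho+\varepsilon$ is attained in almost linear time by minimum cost flows and a simple rounding (Theorem 5.3). This proves the retracted claim of [8] for these families. By their hardness theorem, flows give up only $\varepsilon$ against any polynomial time algorithm, assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$.
* If the non-unary potentials vanish on uniform labelings, then $\rho$ has an explicit formula (Theorem 6.1).
* For cardinality based cuts, replacing the potential by a nearest submodular one is optimal under the same conjecture [1]. We show that for general potentials it can lose a factor polynomial in the clique size. We also show that, for the same potentials, path augmentation without redistribution leaves an unbounded factor between a clique's flow and its cost (Theorem 7.1).

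The flow phase combines multiplicative weights with a flow oracle, in the tradition of [9, 19]. Repeated graph flows were used for submodular cliques in [4]. In general our flow phase does not solve the LP, since some constraints are met only up to an additive error. The main work is to show that this error costs almost nothing in the ratio, and that a near optimal rounding can be found by blind sampling.

In the general theorem, the constants depending on $\Gamma$ and $\varepsilon$ come from compactness arguments, and we do not bound them. We make no claim about persistency or practical running time.

Section 2 sets up the relaxation. Section 3 develops the rounding and Section 4 the flow algorithm. Section 5 proves the main theorem. Section 6 computes the ratio for smoothness potentials, and Section 7 compares with the earlier approaches.

## 2. Primal Dual Framework

We identify a labeling with the set of pixels labeled 1, and a set with its indicator vector. A potential of order $k$ is a function $W:\{0,1\}^k\to\mathbb Q_{\ge0}$. The family $\Gamma$ contains the unary potentials $x$ and $1-x$ and the Potts potential $|x_1-x_2|$. An instance has $m$ cliques $c$, each a tuple of distinct pixels with a potential $W_c\in\Gamma$ and a weight $w_c\in\{1,\dots,U\}$. Every pixel lies in some clique. The energy is

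$$E(x)=\sum_c w_cW_c(x_c),$$

and its minimum is $\mathrm{OPT}$. Repeated pixels in a clique can be simulated by copies tied with heavy Potts terms. This preserves $\mathrm{OPT}$ and does not increase the LP bound below.

For $y\in[0,1]^k$, the convex envelope $\check W(y)$ is the least value of $\mathbb E\,W(X)$ over random labelings $X$ with mean $y$. The standard relaxation, used in [3], is

$$\mathrm{LP}=\min_{y\in[0,1]^n}\sum_c w_c\check W_c(y_c),$$

where $n$ is the number of pixels. The *integrality gap* $\rho=\rho(\Gamma)$ is the least number such that $\mathrm{OPT}\le\rho\,\mathrm{LP}$ for all instances. It is $\infty$ if there is no such number.

**Theorem 2.1** ([8]; see [7, Theorem 1]). *Assuming the Unique Games Conjecture, for every $\beta<\rho$ it is NP-hard to approximate $\mathrm{OPT}$ within a factor $\beta$.*

A proof of the conjecture has recently been released [18]. Our own theorems use neither it nor Theorem 2.1.

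Below, $C$ denotes a constant depending only on $\Gamma$, which may change from line to line. We write $\omega$ for the least positive value of a potential in $\Gamma$. Distances are in the maximum norm.

**Arcs and side forms.** Fix $W\in\Gamma$ and let $Z=\{S:W(S)=0\}$ be its *zero set*. An affine form $v$ is *valid* if $v\le0$ on $Z$. Introduce terminals with $y_{\mathsf s}=1$ and $y_{\mathsf t}=0$. An *arc* is a valid form $y_i-y_j$ with distinct $i,j\in[k]\cup\{\mathsf s,\mathsf t\}$. The valid forms make up a polyhedral cone. Fix a finite set $V$ of integer forms which generates this cone and includes all arcs. Its other members are called *side forms*.

We keep LP variables only for the labelings of positive cost. For $Y=(Y_S)_{S\notin Z}\ge0$ and $\delta>0$ define

$$\operatorname{cost}(Y)=\sum_S W(S)Y_S,\qquad g_v(y,Y)=v(y)-\sum_S Y_S\,v(S),$$

$$\Delta_\delta(y,Y)=\sum_{v\text{ arc}}g_v(y,Y)^+ +\sum_{v\text{ side}}\bigl(g_v(y,Y)-\delta\bigr)^+ .$$

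If $Y$ is the restriction of a distribution with mean $y$, then $g_v=\sum_{S\in Z}Y_Sv(S)\le0$ for all $v\in V$. The *defect* $\Delta_\delta$ measures the violation of these constraints, forgiving an error $\delta$ on the side forms. The dual variables of the arc constraints will be flows.

**Lemma 2.2.** *Let $y\in[0,1]^k$ and $Y\ge0$.*

*(a) $\check W(y)\le \operatorname{cost}(Y)+C\max_v g_v(y,Y)^+$.*

*(b) If $Z\ne\emptyset$, then $\check W(y)$ and $\operatorname{dist}(y,\operatorname{conv}Z)$ are within a factor $C$ of each other.*

*Proof.* By LP duality, $\check W$ is the maximum of finitely many affine forms $v'$ with $v'\le W$ on $\{0,1\}^k$. Each is valid, so $v'=\sum_v a_vv$ with $0\le a_v\le C$. Then $v'(y)=\sum_SY_Sv'(S)+\sum_va_vg_v$, which gives (a).

For (b), $\check W$ is Lipschitz and vanishes on $\operatorname{conv}Z$. Conversely, an optimal distribution has mass at most $\check W(y)/\omega$ outside $Z$. Moving this mass into $Z$ moves the mean by at most the same amount. ∎

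## 3. Rounding Framework

In Sections 3 to 5 we assume $\rho<\infty$.

A *step function* is given by an odd number of breakpoints $0<\tau_1<\dots<\tau_\ell<1$. Its value $R(t)$ at $t\in[0,1]$ is the parity of the number of breakpoints below $t$. Scalar functions act on vectors coordinatewise. A *$\beta$-scheme* is a random step function $R$ such that

$$\mathbb E\,W(R(y))\le\beta\,\check W(y)\qquad\text{for all }W\in\Gamma,\ y\in[0,1]^k. \tag{1}$$

For the Potts potential, (1) says $\Pr[R(t)\ne R(t')]\le\beta|t-t'|$. Hence the left side of (1) is a $C\beta$-Lipschitz function of $y$.

The first step of the next proof is the Farkas argument of [7, Lemma 2].

**Lemma 3.1.** *There is a $\rho$-scheme whose breakpoints are almost surely irrational.*

*Proof.* Let $F\subset\mathbb Q\cap[0,1]$ be finite. We claim that some random map $R:F\to\{0,1\}$ satisfies (1), with $\beta=\rho$, for all $y$ with coordinates in $F$. Otherwise the minimax theorem gives weights $w_{W,y}\ge0$, which we may take to be integers, such that

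$$\sum w_{W,y}W(R(y))>\rho\sum w_{W,y}\check W(y)\quad\text{for every }R.$$

Regard the elements of $F$ as pixels and the pairs $(W,y)$ as cliques. Giving pixel $t$ the fractional value $t$ shows that $\mathrm{OPT}>\rho\,\mathrm{LP}$, a contradiction.

The probability measures on $\{0,1\}^{\mathbb Q\cap[0,1]}$ form a weakly compact set, and each inequality involves finitely many coordinates. So one random map $R$ on $\mathbb Q\cap[0,1]$ satisfies (1) for all rational $y$.

The unary potentials force $R(0)=0$ and $R(1)=1$ almost surely. By the Potts inequality and monotone convergence, the expected number of alternations of $R$ on the rationals of an interval $[a,b]$ is at most $\rho(b-a)$. So almost surely there are finitely many alternations, and $R$ is constant near every rational. Thus $R$ extends to a step function with irrational breakpoints. The same estimate shows that a fixed real number is almost surely not a breakpoint. Dominated convergence now extends (1) to all real $y$. ∎

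This lemma recovers the known structure of the zero sets [7, 14]. Let $L$ be the set of labelings satisfying all arcs, and let $O\subseteq[0,1]^k$ be the polytope defined by the arcs. The family $L$ is closed under union and intersection. For $r\in O$, the level sets $\{i:r_i>\theta\}$ with $0\le\theta<1$ and $\{i:r_i\ge\theta\}$ with $0<\theta\le1$ belong to $L$.

**Lemma 3.2.** *After possibly exchanging the two labels in all of $\Gamma$, every zero set has the property*

$$A\in Z,\ u\in L\quad\Longrightarrow\quad A\cup u\in Z. \tag{2}$$

*Proof.* Fix a realization $R$ of the scheme of Lemma 3.1 which has irrational breakpoints and maps the rational points of each $\operatorname{conv}Z$ into $Z$. Almost every realization does. Exchanging labels replaces $R(t)$ by $1-R(1-t)$, so we may assume $R(1/2)=1$.

Let $A,A',A''\in Z$. Rounding $(A+A')/2$ shows that $Z$ is closed under union. Choose a rational $a<1/2$ with $a<\tau_1<2a$ and $R(2a)=1$. Outside $A$, the rounding of $(1-2a)A+aA'+aA''$ agrees with $A'\cap A''$. Taking the union with $A$ gives

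$$A\cup(A'\cap A'')\in Z.$$

It follows that, for fixed $A\in Z$, the family $\{u:A\cup u\in Z\}$ contains $Z$ and is closed under union and intersection. It remains to see that $Z$ generates $L$ under these operations. If $u\in L$ is nonempty, the arcs give $u=\bigcup_{i\in u}\bigcap\{A'\in Z:i\in A'\}$, where each inner family is nonempty. If $\emptyset\in L$, the arcs give $\bigcap Z=\emptyset$. ∎

From now on we assume (2).

We do not know the scheme of Lemma 3.1, so we perturb it into one that can be found by search. Let $\pi$ be the distribution on step functions that picks $\ell=2i-1$ with probability $2^{-i}$, for $i\ge1$, and then picks $\ell$ independent uniform breakpoints. Call a random step function *regular* if it almost surely has one breakpoint, or if its law is absolutely continuous with respect to $\pi$.

**Lemma 3.3.** *For every $\varepsilon>0$ there is a regular $(\rho+\varepsilon)$-scheme.*

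*Proof.* Let $R$ be the scheme of Lemma 3.1. Suppose first that the projection of some zero set on two coordinates is exactly $\{00,01,11\}$. For all rationals $t\le t'$ in $[0,1]$, some point of $\operatorname{conv}Z$ has these two coordinates equal to $(t,t')$. So $R(t)\le R(t')$ almost surely, and $R$ has one breakpoint.

Suppose now that there is no such projection. Then any arc between two coordinates that are nonconstant on $Z$ is an equality. The nonconstant coordinates split into equality classes, and by (2) adding a class to a member of $Z$ gives a member of $Z$. Therefore any map $\chi:[0,1]\to[0,1]$ with $\chi(0)=0$ and $\chi(t)\ge t$ sends $\operatorname{conv}Z$ into itself: add each class independently with a suitable probability. If $\chi$ is also 3-Lipschitz, Lemma 2.2(b) gives

$$\check W(\chi(y))\le C\,\check W(y). \tag{3}$$

This also holds when $Z=\emptyset$, since $\check W$ then lies between two positive constants.

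Let $u_1,u_2,\dots$ be uniform on $[0,1]$, independent of each other and of $R$. For $0<\xi\le1/2$ put

$$D(t)=\sum_{j\ge1}2^{-j}u_j\,t^j(1-t),\qquad h(t)=t-\xi D(t).$$

We have $|D'|\le1$ and $0\le D(t)\le1-t$. So $h$ is an increasing bijection of $[0,1]$, and its inverse $\psi$ is 2-Lipschitz with $\psi(t)\ge t$. Moreover,

$$\psi(t)=(1-\xi)t+\xi\chi(t),\qquad\text{where }\chi(t)=t+D(\psi(t)).$$

The map $\chi$ is 3-Lipschitz, with $\chi(0)=0$ and $t\le\chi(t)\le1$. Convexity and (3) give $\check W(\psi(y))\le(1+C\xi)\check W(y)$. So $R\circ\psi$ is a $(\rho+\varepsilon)$-scheme for small $\xi$.

Its breakpoints are $h(\tau_1),\dots,h(\tau_\ell)$. Condition on $R$ and on all $u_j$ with $j>\ell$. The breakpoints are then an affine function of $(u_1,\dots,u_\ell)$ whose matrix is a scaled Vandermonde matrix, hence invertible. They therefore have a density. ∎

## 4. Flow Graph Construction and Algorithm

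Let $B>0$ be a guess for the LP value. Write $g_{c,v}=g_v(y_c,Y_c)$ and define

$$H(y,Y,f,\lambda)=\sum_{c,\ v\text{ arc}}f_{c,v}\,g_{c,v}+\sum_{c,\ v\text{ side}}\lambda_{c,v}\,g_{c,v}.$$

The variables range over $y\in[0,1]^n$, over $0\le f_{c,v}\le w_c$, and over

$$\mathcal Y=\Bigl\{0\le Y_{c,S}\le1,\ \sum_cw_c\operatorname{cost}(Y_c)\le B\Bigr\},\qquad
\Lambda=\Bigl\{0\le\lambda_{c,v}\le w_c,\ \sum\lambda_{c,v}\le B\Bigr\}.$$

For fixed $Y$ and $\lambda$, one flow computation finds a saddle point in $(y,f)$. Between computations we update $Y$ and $\lambda$, which changes the edge costs inside each clique and the terminal capacities. These updates are what redistribute the flow.

**The flow graph.** The nodes are the pixels together with $\mathsf s$ and $\mathsf t$. Write the second sum in $H$ as $\sum_pb_py_p$ plus a constant. There are three kinds of edges.

1. Each arc $v=y_i-y_j$ of a clique $c$ gives an edge $(i,j)$ with capacity $w_c$ and cost $\sum_SY_{c,S}v(S)$.
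2. A pixel with $b_p>0$ has an edge $(p,\mathsf t)$, and one with $b_p<0$ has an edge $(\mathsf s,p)$. The capacity is $|b_p|$ and the cost is 0.
3. There are uncapacitated edges $(\mathsf t,p)$ and $(p,\mathsf s)$ of cost 0, an uncapacitated edge $(\mathsf s,\mathsf t)$ of cost 1, and an uncapacitated edge $(\mathsf t,\mathsf s)$ of cost $-1$.

Let $d_e$ denote the cost of edge $e$. Take a minimum cost circulation $f$ and optimal node potentials $y$, normalized by $y_{\mathsf t}=0$. By complementary slackness, an edge $e=(i,j)$ is saturated if $y_i-y_j>d_e$ and empty if $y_i-y_j<d_e$. The edges of the third kind force $y_{\mathsf s}=1$ and $y\in[0,1]^n$. We claim that

$$H(y,Y,f',\lambda)\le H(y,Y,f,\lambda)\le H(y',Y,f,\lambda)\quad\text{for all allowed }f',y'. \tag{4}$$

The first inequality is complementary slackness. For the second, flow conservation makes $\sum_{e=(i,j)}f_e(y'_i-y'_j-d_e)$ independent of $y'$. The edges of the first kind contribute the first sum in $H$. The other edges contribute at most $\sum_pb_py'_p+\sum_{b_p<0}|b_p|$, with equality at $y'=y$. This proves (4).

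**The updates.** We use the standard entropic rule [21, Chapter 2]. Let $\mathcal K=\{\zeta\in\mathbb R^d:0\le\zeta_i\le\bar\zeta_i,\ \sum\zeta_i\le1\}$. Suppose that $T$ linear loss functions, with coefficients bounded by $G$, are revealed one at a time. In each round play

$$\zeta_i=\min\{\bar\zeta_i,\ \theta e^{-\gamma\Sigma_i}\},$$

where $\Sigma_i$ is the sum of the past coefficients of $\zeta_i$ and $\gamma=G^{-1}\sqrt{\log(d+1)/T}$. The scalar $\theta$ solves $\theta+\sum_i\zeta_i=1$ and is found by sorting. For any sequence of losses, the average loss exceeds that of the best fixed point of $\mathcal K$ by $O(G\sqrt{\log(d+1)/T})$.

In the coordinates $w_cW_c(S)Y_{c,S}/B$ and $\lambda_{c,v}/B$, both $\mathcal Y$ and $\Lambda$ have this form, with $d=O(m)$.

---

**Algorithm 1** Flow phase, with parameters $B$ and $\delta$

1. **for** $j=1,\dots,T$ **do**
2. &emsp;Choose $Y^j\in\mathcal Y$ by the entropic rule, with past losses $H(y^i,\cdot,f^i,\lambda^i)$, $i<j$.
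3. &emsp;Choose $\lambda^j\in\Lambda$ by the entropic rule, with past losses $-H(y^i,Y^i,f^i,\cdot)$, $i<j$.
4. &emsp;Compute $(y^j,f^j)$ in the flow graph of $(Y^j,\lambda^j)$.
5. **end for**
6. Return the averages $\bar y$ and $\bar Y$ of the $y^j$ and the $Y^j$.

---

**Lemma 4.1.** *If $B\ge\mathrm{LP}$, then $T=O(\delta^{-2}\log m)$ rounds give*

$$\sum_cw_c\operatorname{cost}(\bar Y_c)\le B,\qquad\sum_cw_c\,\Delta_\delta(\bar y_c,\bar Y_c)\le\delta B .$$

*Proof.* The first inequality holds because $\mathcal Y$ is convex.

The coefficient of $Y_{c,S}$ in $H$ is at most $Cw_c$ in absolute value, because all multipliers of clique $c$ are at most $w_c$. Also $|g_{c,v}|\le C$. In the normalized coordinates both learners therefore have $G\le CB$. Choose $T$ so that each has average regret at most $\delta B/4$.

An optimal LP solution gives $y^*$ and $Y^*\in\mathcal Y$ with all $g_{c,v}\le0$. For any allowed $f$ and $\lambda$,

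$$\begin{aligned}
H(\bar y,\bar Y,f,\lambda)&=\operatorname{avg}_jH(y^j,Y^j,f,\lambda)\\
&\le\operatorname{avg}_jH(y^j,Y^j,f,\lambda^j)+\delta B/4\\
&\le\operatorname{avg}_jH(y^*,Y^j,f^j,\lambda^j)+\delta B/4\\
&\le\operatorname{avg}_jH(y^*,Y^*,f^j,\lambda^j)+\delta B/2\ \le\ \delta B/2 .
\end{aligned}$$

The middle inequality is (4), and the two beside it are the regret bounds.

Let $J$ be the set of side constraints $(c,v)$ with $g_{c,v}>\delta$ at $(\bar y,\bar Y)$. If $\sum_Jw_c\ge B$, some $\lambda\in\Lambda$ supported on $J$ has total $B$. Together with $f=0$ it gives $H>\delta B$, a contradiction. So we may take $\lambda_{c,v}=w_c$ on $J$, $f_{c,v}=w_c$ on the violated arcs, and zero elsewhere. For this choice $\sum_cw_c\Delta_\delta\le H\le\delta B/2$. ∎

We will only use values of $B$ between a positive constant and $CmU$. So it suffices to compute $Y^j$ and $\lambda^j$ approximately and round them down to multiples of $1/\mathrm{poly}(mU/\delta)$. They remain feasible, and the change in the regret is negligible compared with $\delta B$. After scaling, the flow graph has $O(m)$ edges and polynomially bounded integer data. A minimum cost circulation in such a graph is found with high probability in time $m^{1+o(1)}\log^{O(1)}(2U)$ [6]. The potentials are shortest path distances in the residual graph, and are found within the same bound [5].

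---

**Algorithm 2** Inference, with constants $\varepsilon',\delta,\kappa$ fixed in Section 5

1. **for** $B=B_0(1+\varepsilon')^i$, $i\ge0$, from $B_0=\omega/(4\rho)$ up to $CmU$ **do**
2. &emsp;Run Algorithm 1 to obtain $\bar y$.
3. &emsp;Evaluate the energy of every threshold labeling $\{p:\bar y_p>\theta\}$.
4. &emsp;Evaluate the energy of $R(\bar y)$ for $O(\kappa^{-1}\log m)$ samples $R$ from $\pi$.
5. **end for**
6. Return the best labeling seen.

---

## 5. Theoretical Properties

The flow phase leaves an error $\delta$ on each side form. We cannot afford to pay $\delta w_c$ for it, since $\sum_cw_c$ may be far larger than $\mathrm{LP}$. The next lemma removes the error by stretching the fractional values slightly. For $0<\eta<1/2$ put

$$\varphi(t)=\min\{1,\ t/(1-\eta)\}.$$

**Lemma 5.1.** *Let $Z\neq\emptyset$. For every $\eta$ there is $\delta_0>0$ with the following property. If $r\in O$ and $v(r)\le\delta_0$ for all $v\in V$, then there is $r^\circ\in\operatorname{conv}Z$ such that, for each $i$, either*

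*(i) $r^\circ_i=r_i/(1-\eta)$, or*

*(ii) $r^\circ_i=1$ and $r_i\ge1-2\eta$.*

*Proof.* Suppose not, and take counterexamples $r^{(j)}$ with tolerances tending to 0. Passing to a subsequence, they converge to a point $r\in\operatorname{conv}Z$. Put

$$M=\{i:r_i\ge1-\eta\},\qquad p=\varphi(r),$$

and let $p^{(j)}$ be $\varphi(r^{(j)})$ with the coordinates in $M$ set to 1. Then $p^{(j)}\to p$. For large $j$, each coordinate of $p^{(j)}$ satisfies (i) or (ii) relative to $r^{(j)}$. It suffices to show that $p^{(j)}\in\operatorname{conv}Z$ for large $j$.

Let $Z'$ and $L'$ consist of the members of $Z$ and $L$ that contain $M$. The level sets of $p^{(j)}$ are unions of $M\in L$ with level sets of $r^{(j)}$, so $p^{(j)}\in\operatorname{conv}L'$.

*Step 1: $p\in\operatorname{conv}Z'$.* Let $X$ be a random member of $Z$ with mean $r$. Independently, choose $\theta\in(0,1-\eta)$ with

$$\Pr[\theta\ge t]=\frac{1-\varphi(t)}{1-t}.$$

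The right side is continuous and strictly decreasing from 1 to 0 on $[0,1-\eta]$. The set $X_\theta=X\cup\{i:r_i>\theta\}$ lies in $Z'$ by (2). It omits $i$ with probability $(1-r_i)\Pr[\theta\ge r_i]=1-p_i$. So its mean is $p$.

*Step 2: an affine form $v$ with $v\le0$ on $Z'$ and $v(p)=0$ satisfies $v\le0$ on $L'$.* For every $X$ in the support and every $\theta\in(0,1-\eta)$, the set $X_\theta$ occurs with positive probability. Hence $v(X_\theta)=0$.

Write $v(A)=v(\emptyset)+a(A)$ with $a$ additive. For $0<t<1-\eta$ let $I_t=\{i:r_i=t\}$. Comparing $\theta=t$ with $\theta$ slightly below $t$ gives $a(I_t\setminus X)=0$. Taking the expectation over $X$ gives $(1-t)a(I_t)=0$. For small $\theta$, the set $X_\theta$ is the support of $r$, which is the disjoint union of $M$ and the sets $I_t$. Therefore $v(M)=0$.

Now let $u\in L'$, and let $A$ be any of the sets $X_\theta$. By (2), $u\cup A\in Z'$. So

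$$v(u)=v(u\cap A)+v(u\cup A)-v(A)\le v(u\cap A),$$

and $u\cap A\in L'$. Repeat this for all the finitely many sets $X_\theta$. Their intersection is $M$, because $p_i<1$ outside $M$. We obtain $v(u)\le v(M)=0$.

*Step 3.* Describe $\operatorname{conv}Z'$ by finitely many inequalities. Those that are tight at $p$ hold at $p^{(j)}$ by Step 2. Those that are strict at $p$ hold at $p^{(j)}$ for large $j$ by continuity. So $p^{(j)}\in\operatorname{conv}Z'$ for large $j$, a contradiction. ∎

**Lemma 5.2.** *For every $0<\varepsilon<1$ there are $\delta>0$, $K<\infty$ and a regular random step function $R^*$ such that*

$$\mathbb E\,W(R^*(y))\le(\rho+\varepsilon)\operatorname{cost}(Y)+K\,\Delta_\delta(y,Y) \tag{5}$$

*for all $W\in\Gamma$, $y\in[0,1]^k$ and $Y\ge0$. The inequality remains true, with the same $K$, if $\delta$ is decreased.*

*Proof.* Take a regular $(\rho+\varepsilon/3)$-scheme, and condition it on having no breakpoint in $[1-3\xi,1]$. The probability of this event tends to 1 as $\xi\to0$. Since potentials are nonnegative, for all sufficiently small $\xi\le1/4$ the result is a regular $\beta$-scheme $R_1$, with $\beta=\rho+2\varepsilon/3$.

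Put $F(y)=\mathbb E\,W(R_1(y))$. This function is $C$-Lipschitz, with $C$ independent of $\xi$. It does not change when a coordinate moves within $[1-3\xi,1]$.

Set $\eta=\xi^2$ and $R^*=R_1\circ\varphi$. The breakpoints of $R^*$ are those of $R_1$ multiplied by $1-\eta$, so $R^*$ is regular. The left side of (5) equals $F(\varphi(y))$. Choose $\delta\le\eta$ such that $2\delta\le\delta_0$ in Lemma 5.1 for every $W\in\Gamma$ with a nonempty zero set.

Assume first that $\Delta_\delta(y,Y)=0$. Let $\sigma=\sum_SY_S$, so that $\sigma\le\operatorname{cost}(Y)/\omega$.

*Case $\sigma\ge\xi$.* We have $|\varphi(t)-t|\le\eta$. By (1) and Lemma 2.2(a),

$$F(\varphi(y))\le F(y)+C\eta\le\beta\operatorname{cost}(Y)+C\xi^2\le(\beta+C\xi)\operatorname{cost}(Y).$$

*Case $\sigma<\xi$.* Here $Z\ne\emptyset$, since otherwise the constant form $y_{\mathsf s}-y_{\mathsf t}$ would be an arc with $g_v=1-\sigma>0$. Put

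$$e=\sum_SY_S\,S,\qquad r=\frac{y-e}{1-\sigma}.$$

Then $v(r)=g_v/(1-\sigma)$ for all $v\in V$. So $r\in O$ and $v(r)\le2\delta$. Take $r^\circ$ from Lemma 5.1 and put $y^\circ=(1-\sigma)r^\circ+e$. This is the mean of a distribution of cost $\operatorname{cost}(Y)$, so $\check W(y^\circ)\le\operatorname{cost}(Y)$.

For a coordinate of type (i),

$$y^\circ_i=\frac{y_i}{1-\eta}-\frac{\eta\,e_i}{1-\eta}.$$

Since $y^\circ_i\le1$ and $0\le e_i\le\sigma$, this gives $|y^\circ_i-\varphi(y_i)|\le2\eta\sigma$. For a coordinate of type (ii), we have $y^\circ_i\ge1-\sigma$ and $\varphi(y_i)\ge y_i\ge(1-\sigma)(1-2\eta)$. Both values lie in $[1-3\xi,1]$, so their difference does not affect $F$. Hence

$$F(\varphi(y))\le F(y^\circ)+C\eta\sigma\le(\beta+C\xi)\operatorname{cost}(Y).$$

Choose $\xi$ so small that $C\xi\le\varepsilon/3$. Then (5) holds whenever $\Delta_\delta=0$.

The allowed pairs $(y,Y)$ with $\Delta_\delta=0$ form a nonempty polyhedron. By Hoffman's bound [10], the distance to a nonempty polyhedron is at most a constant times the total violation of its defining inequalities. Here that violation is $\Delta_\delta$. Both $F\circ\varphi$ and $\operatorname{cost}$ are Lipschitz, so (5) follows in general for a suitable $K$. Finally, decreasing $\delta$ can only increase $\Delta_\delta$. ∎

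**Theorem 5.3.** *Let $\Gamma$ be a fixed finite family of nonnegative rational 2-label potentials which contains the unary and Potts potentials and has finite integrality gap $\rho$. For every fixed $\varepsilon>0$, Algorithm 2 with suitable constants returns, with high probability, a labeling $x$ with*

$$E(x)\le(\rho+\varepsilon)\,\mathrm{LP}\le(\rho+\varepsilon)\,\mathrm{OPT}.$$

*It solves $O(\log m\,\log(mU))$ minimum cost flow problems with $O(m)$ edges each, and runs in time $m^{1+o(1)}\log^{O(1)}(2U)$. The hidden constants depend on $\Gamma$ and $\varepsilon$.*

*Proof.* Choose $\varepsilon'\le1/2$ with $(1+\varepsilon')^2(\rho+2\varepsilon')\le\rho+\varepsilon$. Apply Lemma 5.2 with $\varepsilon'$, and decrease $\delta$ until $K\delta\le\varepsilon'$. Consider an iteration with $B\ge\mathrm{LP}$. Summing (5) over the cliques and using Lemma 4.1 gives

$$\mathbb E\,E(R^*(\bar y))\le(\rho+2\varepsilon')B .$$

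Call a step function $R$ *good* if $E(R(\bar y))\le(1+\varepsilon')(\rho+2\varepsilon')B$. By Markov's inequality, $R^*$ is good with probability at least $\varepsilon'/(1+\varepsilon')$.

If $R^*$ has one breakpoint, line 3 finds a good labeling. Otherwise the law of $R^*$ is absolutely continuous with respect to $\pi$. Then there is $\kappa>0$ such that every event of $R^*$-probability at least $\varepsilon'/(1+\varepsilon')$ has $\pi$-probability at least $\kappa$. The law of $R^*$ does not depend on the instance, so neither does $\kappa$. Line 4 therefore finds a good labeling with high probability.

If $\mathrm{LP}>B_0$, some iteration has $\mathrm{LP}\le B\le(1+\varepsilon')\mathrm{LP}$, and the bound follows. If $\mathrm{LP}\le B_0$, the first iteration finds a labeling of energy at most $3\rho B_0<\omega$. That energy must be zero.

There are $O(\log(mU))$ iterations, each with $O(\log m)$ flow computations. Line 3 is a single sweep over the sorted values. Each sample in line 4 takes nearly linear time, because its breakpoints only need to be compared with the numbers $\bar y_p$. ∎

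With Theorem 2.1 this covers every family $\Gamma$ considered here. If $\rho<\infty$, every ratio above $\rho$ is attained in almost linear time, and every ratio below it is Unique Games hard. If $\rho=\infty$, every constant ratio is Unique Games hard.

## 6. Smoothness Potentials

A *smoothness potential* is one that vanishes on both uniform labelings. Its Lovász extension is

$$\hat W(y)=\int_0^1W(\{i:y_i>\theta\})\,d\theta .$$

Let $\alpha(W)$ be the least $\alpha\ge1$ with $\hat W\le\alpha\check W$ on $[0,1]^k$, or $\infty$ if there is none. The function $\hat W$ is linear once the order of the coordinates is fixed, so $\alpha(W)$ is computed by $k!$ linear programs. It equals 1 exactly when $W$ is submodular.

**Theorem 6.1.** *Suppose that every member of $\Gamma$ other than the two unary potentials is a smoothness potential. Then $\rho(\Gamma)$ is the maximum of $\alpha(W)$ over these members. If this is finite, Algorithm 2 attains $\rho+\varepsilon$ with threshold rounding alone and with $\delta=\varepsilon/C$. It then uses $O(\varepsilon^{-2}\log m)$ flow computations for each value of $B$.*

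*Proof.* Rounding at a uniform threshold has expected energy $\sum_cw_c\hat W_c(y_c)$, and $\hat W=\check W$ for unary potentials. So $\rho\le\max\alpha(W)$.

Conversely, suppose $\rho<\infty$ and let $R$ be a $\rho$-scheme. Fix a smoothness potential $W\in\Gamma$ and $y\in[0,1]^k$. For $0<\xi<1$ and $0\le t\le1-\xi$, the point $t\mathbf 1+\xi y$ is a convex combination of $\mathbf 0$, $\mathbf 1$ and $y$, with weight $\xi$ on $y$. Hence $\check W(t\mathbf 1+\xi y)\le\xi\check W(y)$, and

$$\mathbb E\ \frac1\xi\int_0^{1-\xi}W\bigl(R(t\mathbf 1+\xi y)\bigr)\,dt\le\rho\,\check W(y).$$

Fix a realization of $R$, and let $\xi$ be small enough. For $\tau_1-\xi<t<\tau_1$, the labeling $R(t\mathbf 1+\xi y)$ is $\{i:y_i>(\tau_1-t)/\xi\}$. This range of $t$ alone contributes $\hat W(y)$ to the normalized integral. Fatou's lemma, as $\xi\to0$, gives $\hat W(y)\le\rho\check W(y)$.

For the last claim, let $\rho<\infty$ and $A,A'\in Z$. Evaluating $\hat W\le\rho\check W$ at $(A+A')/2$ shows that $A\cup A'$ and $A\cap A'$ lie in $Z$. So $Z=L$ and $\operatorname{conv}Z=O$. We may then take $V$ to consist of arcs only. For $B\ge\mathrm{LP}$, Lemmas 2.2(a) and 4.1 give $\sum_cw_c\check W_c(\bar y_c)\le(1+C\delta)B$. The best threshold labeling has energy at most $\rho$ times this. The search over $B$ is as in Theorem 5.3. ∎

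## 7. Comparison with Earlier Approaches

We consider two simpler ways of using flows.

A *fixed replacement* method substitutes one submodular function $g$ for every occurrence of $W$. It keeps the weights and the unary and Potts terms, and returns a minimizer of the new energy. This includes every fixed graph cut approximation of $W$ with auxiliary nodes, and the projection method of [1].

The second way is *path augmentation without redistribution*, the rule of [3], which we model on a single copy of the gadget. The flow through a clique is a vector $z\in\mathbb R^k$ with $\sum_iz_i=0$. The dual constraints are $z(S)\le W(S)$ for all $S$. We allow the algorithm to confine $z$ to any *capacity region*, meaning a compact convex set $Q$ of such vectors with $0\in Q$. A set $S$ is *blocked* at $z\in Q$ if no positive amount of flow can be pushed from a pixel $i\in S$ to a pixel $j\notin S$. That is, $z+t(e_i-e_j)\notin Q$ for all such $i,j$ and all $t>0$. Augmentation stops at a cut which is blocked in every clique. The clique then contributes $z(S)$ to the flow and $W(S)$ to the energy.

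Let $q\ge2$ be a power of 2. Take a clique consisting of a $q\times q$ patch of cells and one reference pixel $o$, so that $k=q^2+1$. A *matching* is a set of cells with no two in a common row or column. Let $\nu(A)$ be the size of a largest matching in $A$, which is also the least number of rows and columns covering $A$. The *line potential* $W$ is $\nu$ of the set of cells whose label differs from that of $o$.

**Theorem 7.1.** *Let $\Gamma$ consist of the line potential and the unary and Potts potentials.*

*(a) $\rho(\Gamma)\le2$.*

*(b) Every fixed replacement method has worst case ratio at least $\sqrt q/2$.*

*(c) For every capacity region $Q$ and every $0<\gamma<\frac12\log_2q$, some set $S$ is blocked at some $z\in Q$ and has $z(S)<W(S)/\gamma$.*

*Proof.* (a) Fix $y$. Build a matching $M^+$ greedily from the cells with $y_i>y_o$, in decreasing order of $y_i$. Build $M^-$ greedily from the cells with $y_i<y_o$, in increasing order. A maximal matching has at least half the maximum size. Applying this to every level set gives

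$$\hat W(y)\le2\sum_{i\in M^+}(y_i-y_o)+2\sum_{i\in M^-}(y_o-y_i).$$

Every labeling $x$ satisfies

$$\sum_{i\in M^+}(x_i-x_o)+\sum_{i\in M^-}(x_o-x_i)\le W(x),$$

because one of the two sums is nonpositive and the other counts a matching of disagreeing cells. Taking expectations gives $\hat W\le2\check W$. Now apply Theorem 6.1.

(b) Heavy Potts and unary terms let us tie pixels together and fix their labels. Suppose $g$ differs on the two uniform labelings. Tie all pixels of one heavily weighted clique, and add a light unary term against the label that $g$ prefers. Then $\mathrm{OPT}=0$, but the output has positive energy. So we may assume that $g$ vanishes on both.

For a nonuniform $S$, tie the pixels in $S$ to one pixel and the rest to another. This gives a link that costs $W(S)$ on the labels $(1,0)$ and nothing on equal labels. Put two links in series between a pixel fixed to 1 and a pixel fixed to 0. Exactly one link is paid for, and the method chooses which according to $g$.

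If $g(S)\le0$ for some nonuniform $S$, a heavy link for $S$ in series with a light Potts term gives an unbounded ratio. Otherwise use the links for the labelings that minimize and maximize $g/W$. With suitable weights, the ratio approaches $\beta=\max(g/W)/\min(g/W)$. Rescale $g$ so that $W\le g\le\beta W$.

Fix the label of $o$ to 0. Replace $g(A)$ by its minimum over sets of cells containing $A$, and then average over permutations of the rows and of the columns. The result is a monotone submodular function, still called $g$, with $\nu\le g\le\beta\nu$.

Let $j=\lfloor\sqrt q\rfloor$. A full row has value at most $\beta$. By symmetry and submodularity, adding a cell to $j$ other cells of its row raises $g$ by at most $\beta/(j+1)$. The first $j$ columns have value at most $\beta j$. Adding the diagonal to them gives

$$q\le g(\text{diagonal})\le\beta j+\frac{q\beta}{j+1}\le2\beta\sqrt q .$$

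(c) Suppose that $z(S)\ge W(S)/\gamma$ whenever $S$ is blocked at $z$. Let $N(y)=\max_{z\in Q}\langle z,y\rangle$. This function is continuous, nonnegative and subadditive, and $N(S)\le W(S)$.

Let $A$ and $A'$ be sets of cells. For $0<t<1$, let $z$ maximize the inner product with $y_t=\mathbf 1_{A\cup A'}+t\mathbf 1_{A\cap A'}$. The set $A\cap A'$ is blocked at $z$, since a push out of it would increase that inner product. Hence

$$N(A)+N(A')\ge\langle z,\mathbf 1_A+\mathbf 1_{A'}\rangle\ge N(y_t)+(1-t)\,W(A\cap A')/\gamma .$$

Letting $t\to0$ gives

$$N(A)+N(A')\ge N(A\cup A')+W(A\cap A')/\gamma. \tag{6}$$

For $I\subseteq[q]$, let $A_I$ be the set of cells whose row or column lies in $I$. If $I$ and $J$ are disjoint and of equal size, then $A_I\cup A_J=A_{I\cup J}$ and $W(A_I\cap A_J)=|I|+|J|$. Also $N(A_{\{i\}})\le2$. Summing (6) over a complete binary tree on $[q]$ gives $2q\ge q\log_2q/\gamma$, contrary to the choice of $\gamma$. ∎

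When $Q$ is the full dual feasible region, the discrepancy in (c) is already infinite for $q=2$. Put $z=1$ on the cells $(1,2)$ and $(2,1)$, $z_o=-2$, and $z=0$ elsewhere. The first row and the first column are tight. Their intersection is therefore blocked, although it carries no flow and has cost 1.

## 8. Conclusion

For a fixed finite family of nonnegative 2-label potentials with unary and Potts terms and a finite integrality gap, polylogarithmically many flow computations bring the energy within $\rho+\varepsilon$ of the LP bound. No better constant is possible in polynomial time, assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$. Fixed submodular replacement cannot match this, and path augmentation without redistribution cannot certify it clique by clique. Explicit constants for general families, and the case of more than two labels, are not addressed here.
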